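# THE MIXING WEIGHT IN ITERATIVE METHODS FOR EQUILIBRIUM PROBLEMS, NONEXPANSIVE MAPPINGS AND INVERSE-STRONGLY MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheme of Wang, Zhou and Song applies an equilibrium resolvent and then mixes a nonexpansive mapping with a projected step, using weights $\mu$ and $1-\mu$. Given a viscosity term and a common solution, it converges in norm for every $\mu\in(0,1)$. We ask which weights give norm convergence from every starting point when these hypotheses are removed. In $\ell^2$, with the step size and resolvent parameter fixed, the possible sets of weights are exactly the $G_\delta$ sets without viscosity, the $F_\sigma$ sets without a common solution, and the $F_{\sigma\delta}$ sets with neither. In contrast, if there is a common solution and two of the three underlying operators are angle-bounded, as in convex minimization, then either every weight works without viscosity or none does.

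**Key words.** Viscosity approximation method; Equilibrium problem; Nonexpansive mapping; Angle-bounded operator; Strong convergence.

**AMS subject classifications.** 47H05, 47H09, 47J25

## 1. Introduction and Preliminaries.

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex, with metric projection $P_C$ and normal cone $N_C$. A *problem* on $C$ consists of a nonexpansive mapping $S:C\to C$, a mapping $A:C\to H$ which is $\alpha$-inverse-strongly monotone, that is,
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\quad(x,y\in C),$$
and a bifunction $F:C\times C\to\mathbf R$ such that, for $x,y,z\in C$,

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

A *common solution* is a point $x\in C$ with $Sx=x$, $\langle Ax,y-x\rangle\ge0$ and $F(x,y)\ge0$ for all $y\in C$. We write $\Omega$ for the set of common solutions. By (A2), the operator
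$$M_Fu=\{\xi\in H:F(u,y)\ge\langle\xi,y-u\rangle\text{ for all }y\in C\}\quad(u\in C)$$
is monotone.

**Lemma 1.1** ([9]). *For $r>0$ and $x\in H$, exactly one point $u=T_rx\in C$ satisfies $(x-u)/r\in M_Fu$. The mapping $T_r$ is firmly nonexpansive.*

A monotone operator $M$ is *angle-bounded* [5] if there is $\sigma\ge0$ such that
$$\langle\xi-\zeta,q-p\rangle\le\sigma\langle\eta-\zeta,q-z\rangle\quad(\xi\in Mp,\ \eta\in Mq,\ \zeta\in Mz).$$
Subdifferentials of convex functions have this property with $\sigma=1$, as one sees by adding three subgradient inequalities.

Fix $\alpha>0$, $\lambda\in(0,2\alpha)$, $r>0$ and sequences satisfying
$$0<\inf\beta_n\le\sup\beta_n<1,\quad 0<\alpha_n<1-\beta_n,\quad\alpha_n\to0,\quad\sum\alpha_n=\infty.$$
Put $W_\mu=(\mu S+(1-\mu)P_C(I-\lambda A))T_r$. Extending work of Takahashi and Takahashi [16], Wang, Zhou and Song [17] studied
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)W_\mu x_n,\tag{1.1}$$
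where $f:C\to C$ is a contraction. They also allowed $\lambda$ and $r$ to vary slowly. For $\Omega\ne\emptyset$ they obtained norm convergence to the point $z=P_\Omega f(z)$. We always take $0<\mu<1$, since at an endpoint $S$ or $A$ disappears from the scheme.

The weight $\mu$ is the distinctive feature of (1.1), yet it plays no part in the conclusion. Can it decide whether the viscosity term is needed, that is, whether
$$x_{n+1}=\beta_nx_n+(1-\beta_n)W_\mu x_n\tag{1.2}$$
already converges in norm? And what does it decide when $\Omega=\emptyset$? For a given problem, define
$$\begin{aligned}\mathcal V&=\{\mu\in(0,1):\text{(1.1) converges in norm for every }x_1\in C\text{ and every }f\},\\ \mathcal N&=\{\mu\in(0,1):\text{(1.2) converges in norm for every }x_1\in C\}.\end{aligned}$$
We show that in $H=\ell^2$ exactly the following subsets of $(0,1)$ occur.

| | $\Omega\neq\emptyset$ | $\Omega=\emptyset$ |
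|---|---|---|
| $\mathcal V$ | $(0,1)$, by [17] | the $F_\sigma$ sets |
| $\mathcal N$ | the $G_\delta$ sets | the $F_{\sigma\delta}$ sets |

We also prove that $\mathcal N$ is $\emptyset$ or $(0,1)$ whenever $\Omega\ne\emptyset$ and two of $I-S$, $A$, $M_F$ are angle-bounded. This covers the minimization problems of [17, Section 3], with $S$ arbitrary. One angle-bounded operator is not enough, and when $\Omega=\emptyset$ even three are not enough.

That averaged iterations can fail to converge in norm is known from Genel and Lindenstrauss [10] and Hundal [11]. Bauschke, Matoušková and Reich [3] proved this for the midpoint of two projections, and [4, 8] contain recent counterexamples for related methods. Those results give failure of a specified iteration. Here success and failure are prescribed at all weights simultaneously. The closest result we know is due to Komisarski and Paszkiewicz [12]: the relaxation parameters for which a product of three or more relaxed projections has a fixed point can form any $F_\sigma$ subset of $[0,1]$ containing $0$. Our $F_\sigma$ entry is an analogue of their theorem. In our examples for $\mathcal N$, fixed points exist at every weight.

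We shall use three lemmas. The first is known.

**Lemma 1.2** ([2, 18]). *Let $W:C\to C$ be nonexpansive. If $z_k\rightharpoonup z$ and $z_k-Wz_k\to0$, then $Wz=z$. If $W$ has a fixed point, then, with $W$ in place of $W_\mu$, (1.1) converges in norm and (1.2) converges weakly.*

Let $M_1,\dots,M_m$ be monotone operators with $0\in M_i0$. Call $\{x_n\}$ *$L$-dissipative* for these operators, with coefficients $a_{n,i}\in[1/L,L]$, if there are $p_{n,i}$ and $\xi_{n,i}\in M_ip_{n,i}$ such that $x_{n+1}=x_n-\sum_ia_{n,i}\xi_{n,i}$ and
$$\sum_i\big(\langle\xi_{n,i},p_{n,i}\rangle+\|\xi_{n,i}\|^2+\|p_{n,i}-x_n\|^2\big)\le L(\|x_n\|^2-\|x_{n+1}\|^2).\tag{1.3}$$
Every term on the left is nonnegative.

The next lemma transfers convergence by restarting an orbit, as in Passty [15] and Miyadera and Kobayasi [13]. Changing the weights changes the governing operator, and we compensate by shrinking the starting point towards a solution. Controlling inner products by losses of norm is an idea found in Brezis and Browder [6].

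**Lemma 1.3.** *Let $M_i,M_i'$ $(1\le i\le m)$ be monotone operators having $0$ as a zero, and let $1\le m_0\le m$ and $\sigma\ge 0$. Suppose that $M_i=M_i'$ for $i\le m_0$ and that, for $i>m_0$,*
$$\langle\xi,q-p\rangle\le\sigma\langle\eta,q\rangle,\quad\langle\eta,p-q\rangle\le\sigma\langle\xi,p\rangle\quad(\xi\in M_ip,\ \eta\in M_i'q).\tag{1.4}$$
*Let $0\in C$, and let $\{x_n\}\subset C$ be $L$-dissipative for $(M_i)$ with coefficients $a_{n,i}$. Suppose that every point of $C$ starts a norm convergent sequence which is $L$-dissipative for $(M_i')$, with coefficients $b_{k,i}$ satisfying*
$$a_{n,i}/a_{n,1}=b_{k,i}/b_{k,1}\quad(i\le m_0;\ n,k\ge1).\tag{1.5}$$
*Then $\{x_n\}$ converges in norm.*

*Proof.* Let $y_k\to y$ be one of the sequences in the hypothesis, with associated points $\eta_{k,i}\in M_i'q_{k,i}$. Let $x(t)$, $t\ge0$, be the piecewise affine path going from $x_n$ to $x_{n+1}$ in time $a_{n,1}$. Define $y(t)$ likewise with times $b_{k,1}$.

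Consider a time interior to the $n$th interval of the first path and the $k$th interval of the second. Suppress $n,k$ and put
$$D=\|x_n\|^2-\|x_{n+1}\|^2,\quad E=\|y_k\|^2-\|y_{k+1}\|^2.$$
By (1.3), $\|\xi_i\|$ and $\|x(t)-p_i\|$ are $O(\sqrt D)$, while $\|\eta_i\|$ and $\|y(t)-q_i\|$ are $O(\sqrt E)$. The constants depend only on $L$ and $m$. Hence
$$-\frac d{dt}\langle x(t),y(t)\rangle=\sum_i\Big(\frac{a_i}{a_1}\langle\xi_i,q_i\rangle+\frac{b_i}{b_1}\langle\eta_i,p_i\rangle\Big)+O(D+E).$$
For $i\le m_0$ the two coefficients agree, and monotonicity gives
$$\langle\xi_i,q_i\rangle+\langle\eta_i,p_i\rangle\le\langle\xi_i,p_i\rangle+\langle\eta_i,q_i\rangle\le L(D+E).$$
For $i>m_0$, (1.4) bounds each of the two inner products from above by $(1+\sigma)L(D+E)$. So there is $K>1$, depending only on $L,m,\sigma$, with
$$-2\frac d{dt}\langle x(t),y(t)\rangle\le K\Big(\frac D{a_1}+\frac E{b_1}\Big).$$
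Put $\rho=\lim\|x_n\|$. Integration yields
$$2\langle x(t),y(t)\rangle\ge2\langle x_1,y_1\rangle-K(\|x_1\|^2-\rho^2)-K(\|y_1\|^2-\|y\|^2).$$

Now choose $y_1=x_1/K$, which belongs to $C$. On expanding $\|x(t)-Ky(t)\|^2$ and letting $t\to\infty$, the terms in $\|y\|^2$ cancel, and we obtain
$$\limsup_n\|x_n-Ky\|^2\le(K^2-1)(\|x_1\|^2-\rho^2).$$
The same argument, with the same $K$, applies to every tail $\{x_n\}_{n\ge N}$. Thus
$$\limsup_{n,k\to\infty}\|x_n-x_k\|^2\le4(K^2-1)(\|x_N\|^2-\rho^2).$$
Letting $N\to\infty$ shows that $\{x_n\}$ is Cauchy. □

We may let all the parameters of (1.2) depend on $n$. Call $\{(\beta_n,\mu_n,\lambda_n,r_n)\}$ *admissible* if it stays in a compact subset of $[0,1)\times(0,1)\times(0,2\alpha)\times(0,\infty)$.

**Lemma 1.4.** *Let $0\in\Omega$. For admissible parameters, every sequence (1.2) is $L$-dissipative for*
$$M_1=I-S,\quad M_2=A-A0,\quad M_3=M_F,\quad M_4=N_C+A0,$$
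*with coefficients $(1-\beta_n)\big(\mu_n,(1-\mu_n)\lambda_n,r_n,(1-\mu_n)\lambda_n\big)$ and with $L$ independent of $x_1$.*

*Proof.* Since $0\in\Omega$, each $M_i$ has $0$ as a zero. Suppress $n$, and put $u=T_rx$, $v=P_C(u-\lambda Au)$, $p_1=p_2=p_3=u$, $p_4=v$ and
$$\xi_1=u-Su,\quad\xi_2=Au-A0,\quad\xi_3=\frac{x-u}r,\quad\xi_4=\frac{u-v}\lambda-\xi_2.$$
Then $\xi_i\in M_ip_i$, and the step has the stated coefficients. With $D=\|x_n\|^2-\|x_{n+1}\|^2$, we have
$$\frac D{1-\beta}\ge(\|x\|^2-\|u\|^2)+\mu(\|u\|^2-\|Su\|^2)+(1-\mu)(\|u\|^2-\|v\|^2)+\mu(1-\mu)\|Su-v\|^2.$$
Since $x=u+r\xi_3$, $u-\lambda\xi_2=v+\lambda\xi_4$ and $\alpha\|\xi_2\|^2\le\langle\xi_2,u\rangle$,
$$\begin{aligned}\|x\|^2-\|u\|^2&=2r\langle\xi_3,u\rangle+r^2\|\xi_3\|^2,\\ \|u\|^2-\|v\|^2&\ge\lambda(2-\lambda/\alpha)\langle\xi_2,u\rangle+2\lambda\langle\xi_4,v\rangle+\lambda^2\|\xi_4\|^2.\end{aligned}$$
All these terms are nonnegative. So $\langle\xi_i,p_i\rangle$ and $\|\xi_i\|^2$ are $O(D)$ for $i=2,3,4$. The same holds for $i=1$, because
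$$\xi_1=\lambda(\xi_2+\xi_4)+(v-Su),\quad2\langle\xi_1,u\rangle=\|u\|^2-\|Su\|^2+\|\xi_1\|^2.$$
Finally, $x-u=r\xi_3$ and $u-v=\lambda(\xi_2+\xi_4)$ give $\|p_i-x\|^2=O(D)$. □

In particular, if $\Omega\ne\emptyset$, then the fixed point set of $W_\mu$ is $\Omega$. Indeed, after a translation, $D=0$ forces $x=u=Su=v$.

## 2. Main results.

**Theorem 2.1.** *Suppose that $\Omega\ne\emptyset$ and that at least two of $I-S$, $A$, $M_F$ are angle-bounded. If (1.2) converges in norm from every starting point for one admissible parameter sequence, then it does so for every admissible parameter sequence. In particular, $\mathcal N=\emptyset$ or $\mathcal N=(0,1)$.*

*Proof.* Translate the problem so that $0\in\Omega$. The operator $M_4$ in Lemma 1.4 is a subdifferential, so at most one of the four operators is not angle-bounded. Renumber them so that the last three are angle-bounded. Then (1.4) holds with $M_i'=M_i$ and $m_0=1$, and (1.5) is automatic. By Lemma 1.4, the orbits of any two admissible parameter sequences are $L$-dissipative with a common $L$. Apply Lemma 1.3. □

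For the rest of this section, $\lambda$, $r$, $\{\alpha_n\}$ and $\{\beta_n\}$ are those fixed in Section 1.

**Theorem 2.2.** *Let $H$ be separable and infinite-dimensional. A set $G\subset(0,1)$ equals $\mathcal N$ for some problem with $\Omega\ne\emptyset$ if and only if $G$ is a $G_\delta$ set. The problem can be chosen with $C=H$, $\Omega=\{0\}$, and any prescribed one of $I-S$, $A$, $F$ equal to zero.*

*Proof.* The argument has five steps.

**Step 1.** *$\mathcal N$ is a $G_\delta$ set.*

The iterate $x_n(\mu,x)$ of (1.2) with $x_1=x$ is continuous in $\mu$ and nonexpansive in $x$. It therefore suffices to test convergence on a countable dense set $C_0\subset C$. A norm limit is fixed by $W_\mu$, so it lies in $\Omega$. Also, $\|x_n-z\|$ is nonincreasing for each $z\in\Omega$. Hence $\{x_n\}$ converges in norm exactly when $\inf_n\operatorname{dist}(x_n,\Omega)=0$, and
$$\mathcal N=\bigcap_{x\in C_0}\bigcap_{j}\bigcup_n\{\mu:\operatorname{dist}(x_n(\mu,x),\Omega)<1/j\}.$$

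**Step 2.** *Encoding a $G_\delta$ set $G'\subset(0,1)$ by a tree.*

Write $(0,1)\setminus G'=\bigcup_{j\ge0}K_j$ with $K_j$ compact. Let $\mathbb P_\nu$ be the law on $\{0,1\}^{\mathbf N}$ of independent digits, each equal to $1$ with probability $\nu\in(0,1)$. Let $\bar\omega_k$ be the mean of the first $k$ digits, and consider the closed sets
$$X_j=\{\omega:\operatorname{dist}(\bar\omega_k,K_j)\le2k^{-1/4}\text{ for all }k\ge1\}.$$
If $\nu\notin K_j$, then $\mathbb P_\nu(X_j)=0$ by the strong law of large numbers. If $\nu\in K_j$, Hoeffding's inequality gives
$$\mathbb P_\nu(X_j)\ge1-2\sum_{k\ge1}e^{-8\sqrt k}\ge15/16.$$

Let $X$ consist of the zero sequence and all sequences $0^j1\omega$ with $\omega\in X_j$. Then $X$ is closed, and
$$\mathbb P_\nu(X)=0\iff\nu\in G'.\tag{2.1}$$
Let $\Gamma$ be the set of finite initial words of elements of $X$, including the empty word. Write $m_\nu(w)$ for the probability that a sequence begins with $w$. Since $X$ is closed,
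$$\sum_{w\in\Gamma,\ |w|=k}m_\nu(w)\downarrow\mathbb P_\nu(X)\quad(k\to\infty).\tag{2.2}$$

**Step 3.** *Two nonexpansive mappings, and convergence for $\nu\in G'$.*

Identify $H$ with $\ell^2(\Gamma)$ and put $b_k=2^{-k-1}$. Let $w^-$ be $w$ without its last digit. Let $\chi_i(w)$ be $1$ if $w$ ends in $i$, and $0$ otherwise. For $i=0,1$ and $|w|=k$, define
$$(U_ix)(w)=\big[(1-2b_k)x(w)^2+2b_{k-1}\chi_i(w)x(w^-)^2\big]^{1/2}.$$
Terms involving $w^-$ are omitted when $w$ is empty.

Summing squares gives $\|U_ix\|\le\|x\|$. The triangle inequality in $\mathbf R^2$ gives $|U_ix-U_iy|\le U_i(x-y)$ coordinatewise. Thus $U_i$ is nonexpansive and fixes $0$. This is an instance of the familiar fact that Markov kernels do not increase Hellinger distance.

Put $\nu_1=\nu$, $\nu_0=1-\nu$ and $R=\frac12(I+\nu_0U_0+\nu_1U_1)$. By convexity of the square,
$$(Rx)^2\le Q(x^2),\quad\text{where }(Qp)(w)=(1-b_k)p(w)+b_{k-1}\nu_ip(w^-)\tag{2.3}$$
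and $i$ is the last digit of $w$.

Let $N_n$ be the Markov chain with $N_0=0$ which jumps from $k$ to $k+1$ with probability $b_k$ and otherwise stays at $k$. It is a version of Morris's counter [14]. Put $\pi_n(k)=\Pr(N_n=k)$ and $p_n(w)=\pi_n(|w|)m_\nu(w)$. Then $p_{n+1}=Qp_n$, and $p_n(w)>0$ exactly when $|w|\le n$. Since $N_n\to\infty$ almost surely, (2.2) gives
$$p_n(w)\to0\quad(w\in\Gamma),\qquad\sum_{w\in\Gamma}p_n(w)\to\mathbb P_\nu(X).\tag{2.4}$$

A finitely supported $x$ satisfies $x^2\le cp_l$ for some $c$ and $l$, and then $(R^nx)^2\le cp_{n+l}$ by (2.3). Hence $R^nx\rightharpoonup0$ for every $\nu$, and $R^nx\to0$ when $\nu\in G'$. Both statements extend to all $x$ by density and nonexpansiveness. In particular, $0$ is the only common fixed point of $U_0$ and $U_1$.

**Step 4.** *If $\nu\notin G'$, some orbit of $R$ does not converge in norm.*

Put $y_n=\sqrt{p_n}$. We claim that
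$$\|y_n-Ry_{n-1}\|=O(n^{-3/2}).\tag{2.5}$$
Constants in this step may depend on $\nu$.

For $k\le n$, let $s=b_{k-1}\pi_{n-1}(k-1)/\pi_n(k)$, with $s=0$ if $k=0$. This is the probability that step $n$ is a jump, given $N_n=k$. Replacing "stay, then jump" from level $j$ by "jump, then stay" multiplies the probability of a path by $(1-b_{j+1})/(1-b_j)\ge1$. So the conditional probability of a jump at step $l$ is nonincreasing in $l$. These $n$ probabilities sum to $k$, whence $s\le k/n$.

For $|w|=k\le n$, divide $y_{n-1}(w)^2$ and $(U_iy_{n-1})(w)^2$ by $p_n(w)$. The results are
$$\frac{1-s}{1-b_k}\quad\text{and}\quad\frac{(1-2b_k)(1-s)}{1-b_k}+\frac{2s}{\nu_i}\chi_i(w)\quad(i=0,1).$$
Let $Z$ take these three values with probabilities $1/2$, $\nu_0/2$, $\nu_1/2$. Then $\mathbb EZ=1$ and $|Z-1|=O(s+b_k)$. Therefore
$$0\le1-\frac{(Ry_{n-1})(w)}{y_n(w)}=\tfrac12\mathbb E(1-\sqrt Z)^2\le\tfrac12\mathbb E(1-Z)^2=O\big((k/n+b_k)^2\big).$$
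Both $y_n$ and $Ry_{n-1}$ vanish on words longer than $n$. It follows that
$$\|y_n-Ry_{n-1}\|^2\le c\big(n^{-4}\,\mathbb EN_n^4+\mathbb Eb_{N_n}^4\big).$$

The transition rule gives $\mathbb E2^{N_n}=1+n/2$, so $\mathbb EN_n^4=O(n)$. For $e_n=\mathbb Eb_{N_n}^4$, the same rule and Jensen's inequality give
$$e_{n+1}=e_n-\tfrac{15}{16}\mathbb Eb_{N_n}^5\le e_n\big(1-\tfrac{15}{16}e_n^{1/4}\big).$$
Hence $e_{n+1}^{-1/4}\ge e_n^{-1/4}+15/64$, and $e_n=O(n^{-4})$. This proves (2.5).

By (2.1) and (2.5), we can choose $l$ so large that
$$\sup_n\|R^ny_l-y_{n+l}\|\le\sum_{j>l}\|y_j-Ry_{j-1}\|<\mathbb P_\nu(X)^{1/2}.$$
By (2.4), $\|y_n\|\to\mathbb P_\nu(X)^{1/2}$. Thus the weakly null sequence $\{R^ny_l\}$ does not converge in norm.

**Step 5.** *Passing from $R$ to (1.2).*

The mappings $B_i=I-U_i$ are $\frac12$-inverse-strongly monotone. Since $R=\sum_i\nu_i(I-\frac12B_i)$, we have
$$\|x\|^2-\|Rx\|^2\ge\tfrac12\sum_i\nu_i\langle B_ix,x\rangle\ge\tfrac14\sum_i\nu_i\|B_ix\|^2.$$
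So the orbits of $R$ are $L$-dissipative for $(B_1,B_0)$, with coefficient ratio $\nu/(1-\nu)$.

Take $C=H$. The bifunction $F_0(x,y)=\langle B_0x,y-x\rangle$ satisfies (A1)–(A4) and has $M_{F_0}=B_0$. Choose one of the following problems, and define $\nu=\nu(\mu)$ by the last column.

| $S$ | $A$ | $F$ | $\nu/(1-\nu)$ |
|---|---|---|---|
| $U_1$ | $B_0/(2\alpha)$ | $0$ | $2\alpha\mu/((1-\mu)\lambda)$ |
| $U_1$ | $0$ | $F_0$ | $\mu/r$ |
| $I$ | $B_1/(2\alpha)$ | $F_0$ | $(1-\mu)\lambda/(2\alpha r)$ |

In each row, $\mu\mapsto\nu(\mu)$ is a homeomorphism onto an open subinterval of $(0,1)$. Given a $G_\delta$ set $G$, carry out Steps 2–4 with $G'=\nu(G)$. Then $\Omega=\{0\}$.

After deleting the zero operators and absorbing constant factors, Lemma 1.4 shows that the orbits of (1.2) are $L$-dissipative for $(B_1,B_0)$, again with coefficient ratio $\nu/(1-\nu)$. Apply Lemma 1.3 in both directions, with $m_0=m=2$. It shows that $\mu\in\mathcal N$ exactly when all orbits of $R$ converge in norm. By Steps 3 and 4, $\mathcal N=G$. □

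**Theorem 2.3.** *Let $H$ be separable and infinite-dimensional, and let $G\subset(0,1)$.*

(i) *$G=\mathcal V$ for some problem with $\Omega=\emptyset$ if and only if $G$ is an $F_\sigma$ set. The set $C$ can be chosen two-dimensional.*

(ii) *$G=\mathcal N$ for some problem with $\Omega=\emptyset$ if and only if $G$ is an $F_{\sigma\delta}$ set. The set $C$ can be chosen bounded.*

*In both cases one can take $F=0$, $S$ a metric projection, and $A$ the gradient of a function convex on $C$.*

*Proof.* We first prove necessity and then give the constructions.

**Step 1.** *$\mathcal V$ is an $F_\sigma$ set and $\mathcal N$ is an $F_{\sigma\delta}$ set.*

A norm limit of (1.1) is fixed by $W_\mu$. So, by Lemma 1.2, $\mathcal V$ is the set of weights for which $W_\mu$ has a fixed point. Suppose that $\mu_k\to\mu$ in $(0,1)$ and $z_k=W_{\mu_k}z_k$ with $\|z_k\|\le j$. Then $z_k-W_\mu z_k\to0$, and a weak cluster point of $\{z_k\}$ is a fixed point of $W_\mu$ of norm at most $j$. Taking the union over $j$ proves the first assertion.

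For the second, use the notation of the preceding proof to write
$$\mathcal N=\bigcap_{x\in C_0}\bigcap_j\bigcup_l\bigcap_{n,k\ge l}\{\mu:\|x_n(\mu,x)-x_k(\mu,x)\|\le1/j\}.$$

**Step 2.** *A family of convex functions.*

Let $Y$ be a closed convex subset of a Hilbert space and put $C=[-1,1]\times Y$. Take countably many affine functions $\ell_k$, with $\ell_k\le1$ on $Y$ and with gradients $d_k$ of norm at most $1$. Take smooth functions $\phi_k\ge0$ on $\mathbf R$ with
$$\phi_k,\ |\phi_k'|,\ |\phi_k''|\le\varepsilon_k,\qquad\sum_k\varepsilon_k^2\le\tfrac14.\tag{2.6}$$
Any closed subset of $\mathbf R$ can be prescribed as the zero set of $\phi_k$. Put
$$h(t,y)=\tfrac12\sum_k\phi_k(t)^2\ell_k(y)_+^2,\qquad g(t,y)=\tfrac12t^2+h(t,y).$$

Where $\ell_k>0$, the second derivative of the $k$th term in the direction $(\tau,\eta)$ is
$$\big(\phi_k\langle d_k,\eta\rangle+2\phi_k'\ell_k\tau\big)^2+(\phi_k\phi_k''-3\phi_k'^2)\ell_k^2\tau^2.$$
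On $C$ this lies between $-4\varepsilon_k^2\tau^2$ and $4\varepsilon_k^2(\tau^2+\|\eta\|^2)$. Where $\ell_k\le0$, the gradient of that term vanishes. Integrating term by term along a segment in $C$ gives $\nabla g(x)-\nabla g(x')=B(x-x')$, with $B$ self-adjoint and $0\le B\le2I$. Therefore $g$ is convex on $C$, and $A=\nabla g/(2\alpha)$ is $\alpha$-inverse-strongly monotone.

Take $F=0$ and $S(t,y)=(1,y)$, and put $\delta=\lambda/(2\alpha)\in(0,1)$. Since $|\partial_th|\le1/4$, the first coordinate of $(I-\lambda A)(t,y)$ lies in $(-1,1)$. In both constructions below its second coordinate lies in $Y$. Consequently $\Omega=\emptyset$ and
$$W_\mu(t,y)=\Big(\mu+(1-\mu)\big((1-\delta)t-\delta\,\partial_th\big),\ y-(1-\mu)\delta\,\nabla_yh\Big).\tag{2.7}$$
Set $t^*(\mu)=\mu/(\mu+(1-\mu)\delta)$. This is a homeomorphism of $(0,1)$ onto itself.

**Step 3.** *The construction for* (i).

Write $t^*(G)=\bigcup_{k\ge1}K_k$ with increasing compact sets $K_k$. Take $Y=[0,\infty)$ and $\ell_k(y)=1-y/k$, and let $\phi_k$ have zero set $K_k$. The forward step does not decrease $y$, so (2.7) applies.

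A point $(t,y)$ is fixed by $W_\mu$ exactly when $\phi_k(t)=0$ for all $k>y$ and $t=t^*(\mu)$. Such a point exists exactly when $t^*(\mu)\in\bigcup_kK_k$. Hence $\mathcal V=G$.

**Step 4.** *A divergent recursion.*

We use a chain of quarter circles, as in Hundal's construction [11]. Let $e_0,e_1,\dots$ be an orthonormal basis of $\ell^2$. Divide the quarter circle from $e_{i-1}$ to $e_i$ into $2^i$ equal arcs, and list all the division points in order as $v_0=e_0,v_1,\dots$. Then $v_k\rightharpoonup0$.

The angles $\theta_k$ between $v_{k-1}$ and $v_k$ are square summable, so $\rho_k=\prod_{l\le k}\cos\theta_l$ decreases to some $\rho>0$. Put $\rho_0=1$. If $v_k=\cos\psi\,e_{i-1}+\sin\psi\,e_i$ with $0<\psi\le\pi/2$, put $d_k=\sin\psi\,e_{i-1}-\cos\psi\,e_i$. Then
$$v_{k-1}=\cos\theta_k\,v_k+\sin\theta_k\,d_k,\qquad d_k\perp v_k,\qquad\langle d_k,v_l\rangle\le0\quad(l\ge k).$$

Choose $L_k>0$ and $\kappa_k\in(0,1)$ with $\sum_k\big(e^{-L_k}+\kappa_k(L_k+1)\big)<\rho$. Consider
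$$y_{n+1}=y_n-\sum_ka_{n,k}\langle d_k,y_n\rangle_+d_k,\tag{2.8}$$
where $a_{n,k}\ge0$, $\sum_ka_{n,k}\le1$ and $\sum_{l>k}a_{n,l}\le\kappa_ka_{n,k}$. Each step is a convex combination of the identity and projections onto half-spaces containing $0$. It is therefore nonexpansive and fixes $0$.

We claim that if $y_1=v_0$ and $\sum_na_{n,k}=\infty$ for every $k$, then $\{y_n\}$ does not converge in norm. Put $n_0=1$, and let $n_k$ be the least integer with $\sum_{n_{k-1}\le n<n_k}a_{n,k}\ge L_k$. This sum is at most $L_k+1$. For fixed $k$ and $n_{k-1}\le n\le n_k$, put
$$z_n=\rho_kv_k+\rho_{k-1}\sin\theta_k\prod_{n_{k-1}\le j<n}(1-a_{j,k})\,d_k.$$
These points lie on the segment from $\rho_{k-1}v_{k-1}$ to $\rho_kv_k$.

Apply the $n$th step of (2.8) to $z_n$, where $n<n_k$. The terms of index less than $k$ vanish, and the $k$th term takes $z_n$ to $z_{n+1}$. The remaining terms have total norm at most $\kappa_ka_{n,k}$. Hence
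$$\|y_{n_k}-\rho_kv_k\|\le\|y_{n_{k-1}}-\rho_{k-1}v_{k-1}\|+\kappa_k(L_k+1)+e^{-L_k},$$
and so $\sup_k\|y_{n_k}-\rho_kv_k\|<\rho$. But $\|y-\rho_kv_k\|^2\to\|y\|^2+\rho^2$ for every $y$. This proves the claim.

**Step 5.** *The construction for* (ii).

Write $(0,1)\setminus t^*(G)=\bigcup_j\bigcap_kO_{j,k}$ with $O_{j,k}\subset(0,1)$ open. Choose smooth $\psi_{j,k}:\mathbf R\to[0,1]$, positive exactly on $O_{j,k}$. Put $\phi_{j,k}=c_{j,k}\psi_{j,1}\cdots\psi_{j,k}$. Take the constants $c_{j,k}>0$ so small that (2.6) holds for the doubly indexed family and $c_{j,k+1}^2\le\frac12\kappa_kc_{j,k}^2$. Then
$$\sum_{l>k}\phi_{j,l}^2\le\kappa_k\phi_{j,k}^2.$$

Let $Y$ be the unit ball of $\bigoplus_j\ell^2$, write $y=(y^j)_j$, and put $\ell_{j,k}(y)=\langle d_k,y^j\rangle$. The forward step does not increase any $\|y^j\|$, so (2.7) applies. Let $x_n=(t_n,y_n)$ follow (1.2), and put $s_n=(1-\beta_n)(1-\mu)\delta$. Note that $\inf s_n>0$. Each block $y_n^j$ obeys (2.8) with $a_{n,k}=s_n\phi_{j,k}(t_n)^2$.

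Convexity of the squared norm gives $\|y_{n+1}\|^2\le\|y_n\|^2-2s_nh(x_n)$, so $\sum_nh(x_n)<\infty$. The Cauchy–Schwarz inequality gives $|\partial_th|^2\le h/2$. By (2.7), there is $q<1$ with
$$|t_{n+1}-t^*|\le q|t_n-t^*|+|\partial_th(x_n)|.$$
It follows that
$$\sum_n(t_n-t^*)^2<\infty.\tag{2.9}$$

Suppose $\mu\notin G$. For some $j$, all the numbers $\phi_{j,k}(t^*)$ are positive. By (2.9), $\sum_na_{n,k}=\infty$ for every $k$ in this block. Start with $y_1^j=v_0$ and all other blocks zero. Step 4 shows that $\mu\notin\mathcal N$.

Suppose $\mu\in G$. For each $j$ there is $k$ with $\phi_{j,k}(t^*)=0$. Then
$$\sum_{l\ge k}a_{n,l}\le2\phi_{j,k}(t_n)^2\le(t_n-t^*)^2,$$
which is summable in $n$. Thus $\{y_n^j\}$ is the sum of a norm convergent sequence and a bounded sequence in the span of $d_1,\dots,d_{k-1}$. In particular, it is relatively compact.

Since $W_\mu$ fixes $(t^*,0)$, Lemma 1.2 shows that $\{x_n\}$ converges weakly. So each block converges in norm. The bounds $\|y_n^j\|\le\|y_1^j\|$ and dominated convergence now give norm convergence of $\{x_n\}$. Hence $\mathcal N=G$. □

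**Remark 2.4.** Theorem 2.2 shows that "two" cannot be replaced by "one" in Theorem 2.1. Theorem 2.3(ii) shows that $\Omega\ne\emptyset$ cannot be omitted, since all three operators in that construction are angle-bounded.

Both alternatives in Theorem 2.1 occur. In finite dimensions $\mathcal N=(0,1)$. For the other alternative take $A=0$, $F=0$ and $S=\nu_0U_0+\nu_1U_1$ with $\nu\notin G'$. The admissible choice $\beta_n=0$, $\mu_n=1/2$ gives the iteration of $R$, so $\mathcal N=\emptyset$.

## 3. Applications.

We turn to the two settings treated in [17, Section 3]. A mapping $T:H\to H$ is $\kappa$-strictly pseudo-contractive, where $0\le\kappa<1$, exactly when $I-T$ is $\frac{1-\kappa}2$-inverse-strongly monotone [7].

**Theorem 3.1.** *Fix $0\le\kappa<1$, $0<\lambda<1-\kappa$ and $\{\beta_n\}$ with $0<\inf\beta_n\le\sup\beta_n<1$. For a nonexpansive $S$ and a $\kappa$-strictly pseudo-contractive $T$ on $\ell^2$ with a common fixed point, consider the set of $\mu\in(0,1)$ for which*
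$$x_{n+1}=\beta_nx_n+(1-\beta_n)\big(\mu Sx_n+(1-\mu)((1-\lambda)x_n+\lambda Tx_n)\big)$$
*converges in norm from every starting point. The sets obtained in this way are exactly the $G_\delta$ subsets of $(0,1)$. In particular, the set of all irrational weights occurs, and the set of all rational weights does not.*

*Proof.* Necessity is Theorem 2.2 with $A=I-T$ and $F=0$. For sufficiency, use the first row of the table in Step 5 of its proof with $\alpha=1/2$. Then $T=U_0$ is nonexpansive, hence $\kappa$-strictly pseudo-contractive. The irrationals in $(0,1)$ form a $G_\delta$ set, and by Baire's theorem the rationals do not. □

For convex minimization, the need for viscosity is unaffected by the parameters, and also by replacing the objective with a comparable one.

**Theorem 3.2.** *Let $S:H\to H$ be nonexpansive. Let $g,\tilde g:H\to[0,\infty)$ be convex functions with $1/\alpha$-Lipschitz gradients, such that $c^{-1}g\le\tilde g\le cg$ for some $c\ge1$. Suppose that $g$ vanishes at a fixed point of $S$. If*
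$$x_{n+1}=\beta_nx_n+(1-\beta_n)\big(\mu_nSx_n+(1-\mu_n)(x_n-\lambda_n\nabla g(x_n))\big)$$
*converges in norm from every starting point for one admissible parameter sequence, then it does so for all of them, both for $g$ and with $\tilde g$ in place of $g$.*

*Proof.* Translate so that $S0=0$ and $g(0)=\tilde g(0)=0$. Both gradients are $\alpha$-inverse-strongly monotone [1], so Lemma 1.4 applies with $C=H$ and $F=0$. By convexity,
$$\langle\nabla g(p),q-p\rangle\le g(q)\le c\,\tilde g(q)\le c\,\langle\nabla\tilde g(q),q\rangle,$$
and the same holds with $g$ and $\tilde g$ exchanged. This is (1.4). Lemma 1.3, with $m_0=1$ and $M_1=M_1'=I-S$, proves the assertion for $\tilde g$. Taking $\tilde g=g$ proves it for $g$. □

**Remark 3.3.** Let $F(x,y)=\varphi(y)-\varphi(x)$, where $\varphi:C\to\mathbf R$ is convex and lower semicontinuous. Then $M_F$ is the subdifferential of $\varphi$, extended by $+\infty$ outside $C$. If $A$ is also the gradient of a convex function and $\Omega\ne\emptyset$, Theorem 2.1 applies to every nonexpansive $S$.
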